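# NOISE-TOLERANT PAC LEARNING OF LINEAR CLASSIFIERS WITH EXPONENTIALLY MANY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The guarantees of known polynomial-time robust learners for multiclass linear classifiers degrade polynomially with the number of labels. We study classifiers $x\mapsto\arg\max_{y\in\mathcal Y}\langle y,W(x,1)\rangle$ on $\mathbb R^d$ whose label set $\mathcal Y\subset\mathbb R^m$ may be exponentially large. Suppose $\mathcal Y$ is the vertex set of a submodular base polytope, as it is for ordinary classes, top-$r$ sets, rankings, spanning trees and the bases of any matroid. Under nasty noise of rate $\eta$, we learn to predict the *entire* label with error $O(\eta)+\epsilon$ over any mixture of $K$ Gaussians, in time $\mathrm{poly}(d,m,K,1/\epsilon)$. The constant is universal, and no margin, separation or minimum mixing weight is assumed. For an arbitrary logconcave marginal we lose one logarithmic factor. The main tool is a random localization procedure that either finds a weak hypothesis or points to a sample that is corrupted with constant probability. We also show that the result does not extend from one matroid to two. Under subexponential hardness of learning parity with noise, no constant noise rate can be tolerated for binary sequence labeling, paths or bipartite matchings, even under the standard Gaussian.

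## 1 INTRODUCTION

This paper studies how the number of labels $k$ affects robust learning. Anonymous (2026) asked whether the robustness available for halfspaces can be obtained efficiently for multiclass linear classifiers (MLCs). They proved that nasty noise of rate $2^{-12}k^{-2}$ can be tolerated for mixtures with a large margin, and left open the improvement of both conditions.

Their algorithm is written in terms of the generalized hinge loss. This loss is also the standard way to train structured predictors, whose labels are rankings, subsets, trees or sequences (Shalev-Shwartz & Ben-David, 2014). There $k$ is exponential and a typical label occurs only once in the sample. A point can then no longer be checked against other points with the same label, and one cannot train a separator for every pair of labels. This leads to the following question.

> Can a constant rate of nasty noise be tolerated in polynomial time when there are exponentially many labels?

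We show that the answer depends on the combinatorics of the labels. It is yes when the best label is found by the greedy algorithm. Under a cryptographic assumption, it is no already for two-state dynamic programming.

Write $z=(x,1)$. For a finite set $\mathcal Y\subset\mathbb R^m$ and $W\in\mathbb R^{m\times(d+1)}$, let $h_W(x)=\arg\max_{y\in\mathcal Y}\langle y,Wz\rangle$.

**Definition 1.1** (Learning with nasty noise; Bshouty et al., 1999). *The learner requests $n$ examples. A set $\overline S$ of $n$ independent pairs $(x,h_{W^*}(x))$ is drawn with $x\sim\mathcal D_X$. An adversary who sees $\overline S$ and knows the algorithm replaces at most $\eta n$ pairs by arbitrary elements of $\mathbb R^d\times\mathcal Y$. From the resulting set $S$, the learner computes an efficiently evaluable hypothesis $h$. Its error is $\mathrm{err}(h)=\Pr_{x\sim\mathcal D_X}[h(x)\ne h_{W^*}(x)]$.*

Thus a ranking with a single transposition counts as a full mistake.

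### 1.1 Main results

**Assumption 1.1** (Greedy label sets). *The learner has a value oracle for a submodular function $f:2^{[m]}\to\mathbb R$ with $f(\emptyset)=0$. An ordering of $[m]$ generates the vector $y_v=f(P_v\cup\{v\})-f(P_v)$, where $P_v$ is the set of elements preceding $v$. The set $\mathcal Y$ consists of all such vectors.*

These are the vertices of the base polytope of $f$. The label $h_W(x)$ is generated by sorting the coordinates of $Wz$ in decreasing order (Edmonds, 1970). We break ties in favor of the smaller index. Some examples follow.

| $f(U)$ | Labels | $k$ |
|---|---|---|
| $\min(\lvert U\rvert,1)$ | ordinary classes | $m$ |
| $\min(\lvert U\rvert,r)$ | top-$r$ sets | $\binom mr$ |
| partition matroid rank | $m/2$ binary tags | $2^{m/2}$ |
| $\sum_{l\le\lvert U\rvert}(m+1-l)$ | rankings | $m!$ |
| graphic matroid rank | spanning trees on $r$ vertices | up to $r^{r-2}$ |

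**Assumption 1.2** (Mixtures). *$\mathcal D_X$ is a mixture of at most $K$ distributions, with arbitrary weights. Each is an arbitrary affine image of an isotropic logconcave distribution on $\mathbb R^d$ that satisfies the log-Sobolev inequality $\mathrm{Ent}(F^2)\le2\sigma^2\mathbb E\|\nabla F\|^2$. Here $\sigma$ is a fixed constant.*

Every mixture of Gaussians qualifies with $\sigma=1$, whatever its means and covariances.

**Assumption 1.3** (Logconcave marginal). *$\mathcal D_X$ is an arbitrary logconcave distribution. In this case we set $K=1$.*

For $\epsilon,\delta\in(0,1)$, put $X=2dmK\log(e/\delta)/\epsilon$.

**Theorem 1.2** (Main theorem, mixtures). *Under Assumptions 1.1 and 1.2, Algorithm 1 uses $\mathrm{poly}(X)$ samples and time. For every $\eta$, with probability at least $1-\delta$ its output satisfies*
$$\mathrm{err}(h)\le C\eta+\epsilon .$$
*The constant $C$ and the degree of the polynomial depend only on $\sigma$.*

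**Theorem 1.3** (Main theorem, logconcave marginals). *Under Assumptions 1.1 and 1.3, the same holds with $\mathrm{err}(h)\le C\eta\log X+\epsilon$, where $C$ and the degree are universal.*

In *binary sequence labeling*, a label is a string $y\in\{\pm1\}^{r+1}$ with score $\sum_tJ_t(x)y_{t-1}y_t+\sum_tb_t(x)y_t$, where the $J_t$ and $b_t$ are affine. This is a classifier $h_W$ with $m=2r+1$. In the problem $\mathrm{LPN}(d,\eta_0)$, one receives independent pairs $(\alpha,b)$ with $\alpha$ uniform in $\{\pm1\}^d$. One must decide whether $b$ is a uniform sign, or a fixed parity of $\alpha$ flipped with probability $\eta_0$.

**Theorem 1.4** (Hardness beyond greedy). *Fix $\eta,\gamma\in(0,1)$. Suppose a polynomial-time algorithm learns binary sequence labeling under the standard Gaussian and nasty noise of rate $\eta$, with error at most $1-\gamma$ and success probability $2/3$. Then, for some constant $\eta_0>0$, $\mathrm{LPN}(d,\eta_0)$ can be solved in time $2^{O(\sqrt d\log d)}$. The same holds when the labels are source–sink paths in an acyclic digraph, or perfect matchings in a bipartite graph.*

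The best known running time for LPN is $2^{O(d/\log d)}$ (Blum et al., 2003). Bipartite perfect matchings are the common bases of two matroids, so Theorems 1.2 and 1.4 separate one matroid from two.

**Remark 1.5** (Optimality). *Error $\Omega(\eta)$ is unavoidable, because the adversary can confuse two Gaussian halfspaces that disagree on mass $\eta/2$. Theorem 1.2 is therefore optimal up to its constant. Error far below $\eta$, as in Anonymous (2026), needs a further assumption such as a margin.*

**Remark 1.6** (Few labels). *To our knowledge, Theorem 1.2 improves on the published guarantees even for ordinary MLCs. The algorithm does not need to know $\eta$.*

### 1.2 Overview of techniques

**From labels to comparisons.** A label reveals the outcomes of some of the $\binom m2$ comparisons between coordinates of $W^*z$. Each comparison is a halfspace, observed only on a complicated nonconvex region. Submodularity lets us recover the label from any predictions that are correct on the revealed comparisons, even if the other predictions are inconsistent.

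**A shared noise budget.** Learning each comparison to error $O(\eta)$ would give total error $O(m^2\eta)$. Instead, we boost all comparisons on one shared sample. Whenever boosting is stuck, we delete from all tasks a point that is corrupted with constant probability. This happens $O(\eta n)$ times in total.

**Random localization.** Boosting produces arbitrary reweightings of the data with polynomially bounded density. If such a distribution has bounded kurtosis in every direction and little noise, least squares gives a weak hypothesis. Otherwise a semidefinite program supplies a random quadratic of large variance, and we tilt the distribution by it. Variance on the clean points has two possible effects. It moves the second moments of some component, or it reveals the component index. Two potential functions show that neither can continue for long. In a long run, the variance must therefore come from corrupted points, and this tells us what to delete.

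## 2 RELATED WORK

For halfspaces, error linear in the noise rate is known under a single logconcave marginal (Awasthi et al., 2017; Zheng, 2026). Talwar (2020) and Shen (2025) treat mixtures with a margin. Anonymous (2026) and Adhikari & Zeng (2026) extend that setting to MLCs at noise rate $O(1/k^2)$.

Without a margin, the following results are known for MLCs with adversarial labels. For Gaussians, Diakonikolas et al. (2025) obtain error $O(\mathrm{opt})+\epsilon$ in time exponential in $\mathrm{poly}(k/\epsilon)$. Diakonikolas, Iakovidis & Ma (2026) obtain $\tilde O(k^{3/2}\sqrt{\mathrm{opt}})+\epsilon$ in polynomial time. The closest work is Diakonikolas, Kane & Ma (2026). For logconcave marginals, they obtain $\tilde O(k\,\mathrm{opt})+\epsilon$ in polynomial time and $O(k)\,\mathrm{opt}+\epsilon$ in quasi-polynomial time. Unlike Theorem 1.3, these bounds contain no $\log d$. The reduction to partially labeled halfspaces comes from the last two papers. We apply it to pairs of ground elements rather than pairs of labels.

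For structured labels, Fotakis et al. (2022) learn linear rankings under Gaussians with bounded random noise. Oki & Sakaue (2026) bound the regret of online inverse optimization over M-convex sets with corrupted feedback. The partial order attached to a polymatroid vertex is due to Bixby et al. (1985).

Several of our tools are borrowed. Smooth boosting against malicious noise appears in Servedio (2003) and Klivans et al. (2009), and Filmus et al. (2022) delete the sets on which boosting gets stuck. Ellipsoidal trimming is from Dunagan & Vempala (2004). Program (2) is the degree-four sum-of-squares relaxation of kurtosis (Barak et al., 2012). Our tilts are a quadratic variant of stochastic localization (Eldan, 2013), and Diakonikolas et al. (2023) split samples along quadratics of large variance. The lower bound uses Daniely's (2016) approximation of parities by polynomial thresholds.

## 3 PRELIMINARIES

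We count arithmetic operations on reals, square roots and oracle calls. Logarithms are natural unless a base is shown, and $\mathbb I$ is the identity matrix. For a nonnegative measure $\pi$ on sample points, $|\pi|$ is its mass and $\mathbb E_\pi$ is the *normalized* average. We split $S$ into unchanged points $S_C$ and corrupted points $S_D$.

**Parameters.** Let $a=1$ under Assumption 1.2 and $a=2$ under Assumption 1.3. Let $C_0\ge1$ be the constant of Lemma 5.6, and set
$$L=\lceil C_1\log X\rceil,\quad N=2^{200L},\quad n=N^{125},\quad\theta=N^{-16},\quad T=L/\theta^2,$$
$$\Gamma=1+C_0(41\log N)^a,\quad\kappa=50\Gamma/L,\quad\Lambda=1+1000\kappa,\quad\beta=1/(1280\Lambda).$$
If $a=1$, then $\kappa$ is bounded by a constant independent of $C_1$. If $a=2$, then $\kappa=O(L)$ and $\log K=0$. In both cases a large enough constant $C_1$ ensures
$$L\ge400\kappa\log K.\tag{1}$$
It also ensures that $N$ exceeds the tenth power of each of $X$, $\Lambda$, $\log n$ and the unnamed constants below.

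**Latent coordinates.** A draw from component $j$ can be written as $z=A_j\zeta$, where $A_j$ is a fixed matrix, $\zeta=(\xi,1)$, and $\xi$ is isotropic logconcave. These vectors are used only in the analysis. For $H\succ0$ and a measure $\pi$ on draws from one component, define
$$\ell_H(\zeta)=\|\zeta\|^2-\zeta^\top H\zeta+\log\det H,\qquad\Phi(\pi)=\sup_{0\prec H\preceq N^{67}\mathbb I}\ \sum_i\pi(i)\ell_H(\zeta_i).$$
The function $\Phi$ is convex and subadditive. Taking $H=\mathbb I$ shows that it is nonnegative. Without the upper constraint, the maximizer is $H=(\mathbb E_\pi\zeta\zeta^\top)^{-1}$ whenever this inverse exists.

**Definition 3.1** (Regular sample). *Call $\pi$ admissible if it is supported on the points of $\overline S$ from one component, $|\pi|\le1$, and $\pi(i)\le N^3/n$ for all $i$. The sample $\overline S$ is regular if:*

- *(R1) $\|\zeta_i\|^2\le N$ for all $i$;*
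- *(R2) $\mathbb E_\pi\zeta\zeta^\top\succeq2|\pi|^2N^{-7}\mathbb I$ for every admissible $\pi$ with $|\pi|\ge N^{-30}$;*
- *(R3) $\Phi(\pi)\le(\Gamma-1)|\pi|+N^{-36}$ for every admissible $\pi$.*

**Revealed comparisons.** Given $y\in\mathcal Y$, a set $U$ is *tight* if $\sum_{v\in U}y_v=f(U)$. For $u\ne v$, write $u\succ_yv$ if every tight set containing $v$ also contains $u$. For a pair $e=(u,v)$ with $u<v$, let $s_e(y)$ be $+1$ if $u\succ_yv$, $-1$ if $v\succ_yu$, and $0$ otherwise.

## 4 ALGORITHM

Algorithm 1 boosts one predictor $F_e$ for each pair $e$. Deletions are permanent and apply to all pairs.

> **Algorithm 1** Boosting with shared deletions
>
> 1. For each pair $e$, set $F_e\equiv0$ and repeat the following round.
>    - (a) For each undeleted $i$ with $s_i:=s_e(y_i)\ne0$, put $r_i=\min\{1,(1-s_iF_e(x_i))_+\}$. If $\sum_ir_i\le n/N$, go to the next pair. Otherwise let $\nu=r/\sum_ir_i$.
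>    - (b) Run Algorithm 2 on $(\nu,s)$ independently $\lceil\log_2(8n/\delta)\rceil$ times.
>    - (c) If some run returns $G$ with $\sum_i\nu(i)s_iG(x_i)\ge N^{-9}$, set $F_e\leftarrow F_e+N^{-10}G$. Otherwise run Algorithm 2 once more and delete its suspect.
> 2. For $u<v$, say that $u$ *beats* $v$ at $x$ if $F_{(u,v)}(x)>0$, and that $v$ beats $u$ otherwise.
> 3. Return $h(x)_v=f(P_v\cup\{v\})-f(P_v)$, where $P_v=\{u:u\text{ beats }v\text{ at }x\}$.

An output outside $\mathcal Y$ simply counts as an error.

**Kurtosis certificate.** For a measure $\pi$ with $0<|\pi|\le1$, define the possibly degenerate ellipsoid
$$\mathcal E(\pi)=\Big\{z:zz^\top\preceq N^{14}\textstyle\sum_i\pi(i)z_iz_i^\top\Big\}.$$
To *whiten* $\pi$ is to choose a linear map $z\mapsto\bar z$, injective on the span of its support, with $\mathbb E_\pi\bar z\bar z^\top=\mathbb I$. Then $\|\bar z\|^2\le N^{14}$ on $\mathcal E(\pi)$. Consider the semidefinite program
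$$\max\ \mathbb E_\pi\langle\mathcal A,\bar z^{\otimes4}\rangle\quad\text{over fully symmetric 4-tensors }\mathcal A\text{ with }\mathcal A\succeq0,\ \operatorname{tr}\mathcal A=1,\tag{2}$$
where $\mathcal A$ is viewed as a matrix indexed by pairs. The tensor $w^{\otimes4}$ is feasible for every unit vector $w$, so the optimum bounds the kurtosis in every direction. We need only a feasible solution whose value $\lambda$ is at least half the optimum, and this is computable in polynomial time.

A Cholesky factorization gives $\mathcal A=\sum_lQ_l\otimes Q_l$ with symmetric matrices $Q_l$. Choose $l$ with probability $\|Q_l\|_F^2$ and set $Q=\pm Q_l/\|Q_l\|_F$ with a uniform sign. Then $\mathbb E\,Q\otimes Q=\mathcal A$. Full symmetry gives
$$\mathbb E_Q\operatorname{tr}(Q\Sigma Q\Sigma)=\mathbb E_Q\langle Q,\Sigma\rangle^2\quad\text{for every symmetric }\Sigma.\tag{3}$$
In particular, $\mathbb E_Q(\operatorname{tr}Q)^2=1$. When $\lambda>\Lambda$, put $q=\bar z^\top Q\bar z$ and $g=(q-\operatorname{tr}Q)/\sqrt{\lambda-1}$. If $\pi$ is supported in $\mathcal E(\pi)$, then
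$$\mathbb E_\pi g=0,\qquad\mathbb E_Q\mathbb E_\pi g^2=1,\qquad|g|\le N^{14}\text{ on }\mathcal E(\pi).\tag{4}$$

> **Algorithm 2** Random localization
>
> **Require:** A probability vector $\nu$ with $\nu(i)\le N/n$, and signs $s_i$ on its support.
>
> **Ensure:** A function $G:\mathbb R^d\to[-1,1]$ and a suspect index.
>
> 1. Set $\omega\equiv1$, $G\equiv0$, and $\rho_t=\nu$ for $0\le t<T$. Throughout, $\pi(i)=\nu(i)\omega(x_i)$.
> 2. For $t=0,\dots,T-1$:
>    - *Trim.* Repeat $\omega\leftarrow\omega\cdot\mathbb 1[z\in\mathcal E(\pi)]$ until a pass leaves $\pi$ unchanged. Leave the loop if $|\pi|$ falls below $1/2$.
>    - *Test.* Whiten $\pi$ and solve (2). If $\lambda\le\Lambda$, set $G(x)=N^{-8}\omega(x)\langle\psi,\bar z\rangle$ with $\psi=\mathbb E_\pi[s\bar z]$, and leave the loop.
>    - *Tilt.* Set $\rho_t(i)=\pi(i)\,\mathbb E_Q[g(x_i)^2]/|\pi|$. Draw $Q$ and set $\omega\leftarrow\omega\cdot(1+\theta g)$.
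>    - *Cap.* Set $\omega\leftarrow\omega\cdot\mathbb 1[\omega\le N]$.
> 3. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Return $G$ and a suspect drawn from $(\nu+\rho_t)/2$.

By (4), each $\rho_t$ is a probability vector, tilts preserve $|\pi|$, and $0\le\omega\le2N$ at all times. At a test, $\omega\le N$ and $\omega$ vanishes outside $\mathcal E(\pi)$. Since $\|\psi\|\le1$, it follows that $|G|\le1$ everywhere.

## 5 ANALYSIS

We first reduce prediction to the revealed comparisons. We then analyze the two algorithms and show that the sample is regular. Proofs are in the appendices.

### 5.1 Pointwise decoding

**Lemma 5.1** (Decoding). *Let $y\in\mathcal Y$.*

1. *The relation $\succ_y$ is computable in polynomial time.*
2. *If $u\succ_yv$, then $u$ precedes $v$ in every ordering that generates $y$.*
3. *If $P\subseteq[m]\setminus\{v\}$ contains every $u$ with $u\succ_yv$ and no $u$ with $v\succ_yu$, then $y_v=f(P\cup\{v\})-f(P)$.*

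By part 2, the revealed signs of clean points agree with a halfspace for each pair. By part 3, $h(x)=y$ whenever $s_e(y)F_e(x)>0$ for all $e$ with $s_e(y)\ne0$.

### 5.2 Analysis of Algorithm 1

The outer algorithm needs only the following alternative.

**Proposition 5.2** (Learn or accuse). *Let $\overline S$ be regular. Suppose some $w$ satisfies $s_i\langle w,z_i\rangle>0$ for all clean $i$ in the support of $\nu$. Then Algorithm 2 has at least one of these properties:*

- *(a) $\sum_i\nu(i)s_iG(x_i)\ge N^{-9}$ with probability at least $1/2$;*
- *(b) its suspect lies in $S_D$ with probability at least $\beta/2$.*

**Theorem 5.3** (Error bound). *Algorithm 1 runs in time $\mathrm{poly}(N)$. With probability at least $1-\delta$, it returns $h$ with $\mathrm{err}(h)\le(1+4/\beta)\eta+\epsilon$.*

We have $N=\mathrm{poly}(X)$. Moreover $1/\beta=O(1)$ for $a=1$, and $1/\beta=O(\log X)$ for $a=2$. Theorems 1.2 and 1.3 follow.

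### 5.3 Analysis of Algorithm 2

Assume $\overline S$ is regular. Let $\pi_j$ be the restriction of $\pi$ to the clean points of component $j$, and let $p_j=|\pi_j|$. Write $\mathbb E_j$ and $\mathrm{Var}_j$ for its normalized mean and variance. Each $\pi_j$ is admissible, since $\pi(i)\le2N^2/n$.

**Lemma 5.4** (Gain from one tilt). *At a tilt with $p_j\ge N^{-30}$,*
$$\mathbb E_Q\Phi\big(\pi_j(1+\theta g)\big)\ge\Phi(\pi_j)+\theta^2p_j\,\mathbb E_Q\Big[\kappa\mathrm{Var}_j(g)-\frac{\kappa^2(\mathbb E_jq)^2}{\lambda-1}\Big].$$

The negative term involves only the component *means* of $q$. This is where (3) is used, and it lets us charge the term to the entropy of the component index.

Let $\tau$ be the number of tilts made before the loop ends or $\pi(S_D)$ first exceeds $20\beta$.

**Lemma 5.5** (Clean points cannot sustain the process). $\displaystyle\frac1T\,\mathbb E\sum_{t<\tau}\rho_t(S_C)\le\frac15.$

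### 5.4 Sample complexity

**Lemma 5.6** (Quadratic tail bound). *There is a constant $C_0\ge1$, depending only on $\sigma$ if $a=1$ and universal if $a=2$, such that for every component, every $H\succ0$ and every $t\ge2$,*
$$\Pr[\ell_H(\zeta)>C_0t^a]\le e^{-t}.$$

**Proposition 5.7** (Regularity). *The sample $\overline S$ is regular with probability at least $1-\delta/4$.*

Regularity covers all admissible measures at once. It is therefore unaffected by the adversary's choice of which points to remove, and by the shape of the regions on which comparisons are revealed.

## 6 CONCLUSION AND LIMITATIONS

For greedy label sets over Gaussian mixtures, the number of labels has no effect on the tolerable noise rate beyond a universal constant. For sequences, paths and matchings, any constant noise rate is conditionally intractable.

Our learner is improper. Its constant and its polynomial degree are very large, so the theorems establish tractability and do not give a practical method. We do not know whether the logarithm in Theorem 1.3 is necessary. Our proof also does not cover mixtures of general logconcave or bounded covariance distributions.

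## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been formally verified.

## A POINTWISE DECODING

*Proof of Lemma 5.1.* Fix an ordering that generates $y$. Its prefixes are tight. Submodularity gives $\sum_{v\in U}y_v\le f(U)$ for all $U$, and hence tight sets are closed under union and intersection. Let $U_v$ be the smallest tight set containing $v$, and let $Z_v$ be the largest tight set avoiding $v$. By definition,
$$U_v\setminus\{v\}=\{u:u\succ_yv\},\qquad Z_v=\{u\ne v:v\not\succ_yu\}.$$

**Part 1.** Start from $U=\emptyset$, and add single elements other than $v$ while keeping $U$ tight. The set always stays inside $Z_v$. If $U\ne Z_v$, let $u$ be the first element of $Z_v\setminus U$ in the ordering, and let $R$ be the prefix ending at $u$. Then $U\cup(R\cap Z_v)=U\cup\{u\}$ is tight. So the procedure ends at $Z_v$.

**Part 2.** The prefix ending at $v$ is tight, so it contains $U_v$.

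**Part 3.** Let $R$ be that prefix. Then $U_v\setminus\{v\}=U_v\cap(R\setminus\{v\})$ and $Z_v\cup\{v\}=Z_v\cup R$ are tight. The marginal value of $v$ therefore equals $y_v$ both at $U_v\setminus\{v\}$ and at $Z_v$. The set $P$ lies between these two sets, and marginal values are nonincreasing. □

## B ANALYSIS OF ALGORITHM 1

*Proof of Theorem 5.3.* Assume $\overline S$ is regular. Fix $e=(u,v)$. By Lemma 5.1, a clean point has $\langle W^*_u-W^*_v,z\rangle\ge0$ if $s_e=+1$, and $\langle W^*_u-W^*_v,z\rangle<0$ if $s_e=-1$. A small increase in the bias separates the finite clean sample strictly. So Proposition 5.2 applies to every call.

**Step 1: the number of updates.** Let $\phi(t)=\int_t^\infty\min\{1,(1-b)_+\}\,db$. Then $\phi\ge0$, $\phi(0)=1/2$, and $\phi'$ is 1-Lipschitz. Consider $\sum_i\phi(s_iF_e(x_i))$ over undeleted points with $s_i\ne0$. It starts at most $n/2$, and deletions do not increase it. An update decreases it by at least
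$$N^{-10}\sum_ir_is_iG(x_i)-\tfrac12N^{-20}n\ge\tfrac12N^{-20}n.$$
Each pair thus receives at most $N^{20}$ updates. There are at most $n$ deletions, so at most $2n$ rounds call Algorithm 2. This proves the time bound. When pair $e$ is finished, at most $n/N$ undeleted points have $s_i\ne0$ and $s_iF_e(x_i)\le0$.

**Step 2: the number of deletions.** A round with property (a) ends in a deletion with probability at most $\delta/(8n)$. Except with probability $\delta/4$, this never happens.

In any other round, the fresh suspect is corrupted with conditional probability at least $\beta/2$. Put
$$D=\big\lceil(4\eta n+16\log(4/\delta))/\beta\big\rceil.$$
By the Chernoff bound, a $\mathrm{Binomial}(D,\beta/2)$ variable exceeds $\eta n$ except with probability $\delta/4$. There are at most $\eta n$ corrupted points. By stochastic domination, there are fewer than $D$ such deletions, except with probability $\delta/4$.

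**Step 3: generalization.** Say that $(F_e)$ *fails* on $(x,y)$ if $s_e(y)\ne0$ and $s_e(y)F_e(x)\le0$ for some $e$. On the original independent sample $\overline S$, the failure rate is at most $\eta+D/n+m^2/N$.

The ellipsoids within one trim step are nested, so only the last must be stored. Each $G$ is therefore described by $O(Td^2)$ real parameters and evaluated with $O(Td^2)$ arithmetic operations and comparisons. The failure event, as a function of $x$ and the signs $s_e(y)$, uses at most $N^{60}$ parameters and operations. By Lemma F.3, its VC dimension is $O(N^{120})$. Except with probability $\delta/4$, its empirical and true probabilities differ by at most $\epsilon/2$, uniformly.

By Lemma 5.1, $h$ errs only where $(F_e)$ fails. Hence
$$\mathrm{err}(h)\le\eta+D/n+m^2/N+\epsilon/2\le(1+4/\beta)\eta+\epsilon.$$
Together with Proposition 5.7, the exceptional probabilities sum to at most $\delta$. □

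## C SAMPLE COMPLEXITY

*Proof of Lemma 5.6.* **Gaussian case.** Complete the square: $\zeta^\top H\zeta=(\xi-\mu)^\top H_0(\xi-\mu)+c$, where $c>0$ and $\det H=c\det H_0$. Since $1-c+\log c\le0$, the quantity $e^{\ell_H/2}$ is at most the density ratio of $\mathcal N(\mu,H_0^{-1})$ to $\mathcal N(0,\mathbb I)$. Markov's inequality gives the claim with $C_0=2$.

**General case.** Let $E$ be any event of probability at least $e^{-t}$. Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $\xi$ given $E$, and let $\lambda_l$ be the eigenvalues of $\Sigma$. The conditional second moment of $\zeta$ has determinant $\det\Sigma$. Maximizing over $H$ gives
$$\mathbb E[\ell_H\mid E]\le\|\mu\|^2+\sum_l(\lambda_l-1-\log\lambda_l).\tag{5}$$
We show that the right side is $O(t^a)$. By Hölder's inequality and Lemma F.2,
$$|\mathbb E[F\mid E]-\mathbb EF|\le e\|F-\mathbb EF\|_t\le O(t^{a/2})\,\big\|\,\|\nabla F\|\,\big\|_t.\tag{6}$$
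Taking $F$ linear gives $\|\mu\|^2=O(t^a)$.

Let $Y$ be $\Sigma-\mathbb I$ with its eigenvalues clipped to $[-1,1]$, and put
$$Z=\langle Y,\Sigma-\mathbb I\rangle=\sum_l\min\{(\lambda_l-1)^2,|\lambda_l-1|\}\ge\|Y\|_F^2.$$
The function $\|Y\xi\|$ is 1-Lipschitz with mean at most $\|Y\|_F$. Its $L_t$ norm is therefore at most $\sqrt Z+O(t^{a/2})$. Applying (6) to $F=\xi^\top Y\xi$ gives
$$Z\le\|\mu\|^2+O(t^{a/2})\big(\sqrt Z+t^{a/2}\big),$$
so $Z=O(t^a)$.

The eigenvalues $\lambda_l\ge1/2$ contribute at most $Z$ to (5). Suppose there are $r$ others; then $r\le4Z$. By Lemma F.1, the projection of $\xi$ onto their eigenspace has conditional density at most $e^{t+O(r)}$. Its conditional entropy is thus at least $-t-O(r)$. It is also at most the Gaussian entropy $\frac12\sum_{\lambda_l<1/2}\log(2\pi e\lambda_l)$. Consequently,
$$\sum_{\lambda_l<1/2}\log(1/\lambda_l)\le2t+O(r)=O(t^a).$$
So (5) is at most $C_0t^a$ for a suitable $C_0$. If the event $\{\ell_H>C_0t^a\}$ had probability at least $e^{-t}$, choosing it as $E$ would be a contradiction. □

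*Proof of Proposition 5.7.* Lemma F.1 and a union bound give (R1), except with probability $\delta/8$. Quadratic threshold sets have VC dimension $O(d^2)$. By Lemma F.3, except with probability $\delta/8$, every component $j$ and every quadratic $P$ satisfy
$$\frac1n\big|\{i\in\overline S\text{ from component }j:P(\zeta_i)>0\}\big|\le\Pr[P(\zeta)>0\mid j]+N^{-41}.\tag{7}$$
Assume both events. Let $\pi$ be admissible, with mass $p$.

For (R2), fix a unit vector $w$ and put $b=cpN^{-3}$, where $c$ is a small universal constant. By (7) and Lemma F.1, the $\pi$-mass of $\{|\langle w,\zeta\rangle|<b\}$ is at most $p/4+N^{-38}\le p/2$. Hence $\mathbb E_\pi\langle w,\zeta\rangle^2\ge b^2/2\ge2p^2N^{-7}$.

For (R3), let $0\prec H\preceq N^{67}\mathbb I$. On the sample, $\ell_H\le N+67(d+1)\log N\le N^2/2$. Apply (7) and Lemma 5.6 with $t=41\log N$. The $\pi$-mass of $\{\ell_H>\Gamma-1\}$ is at most $2N^{-38}$. Therefore $\sum_i\pi(i)\ell_H(\zeta_i)\le(\Gamma-1)p+N^{-36}$. □

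## D ANALYSIS OF ALGORITHM 2

### D.1 One tilt

*Proof of Lemma 5.4.* Fix $Q$ up to its sign. On component $j$, we have $q=\zeta^\top Q'\zeta$ for a symmetric matrix $Q'$. Put
$$M=\mathbb E_j\zeta\zeta^\top,\qquad R=M^{1/2}Q'M^{1/2},\qquad\Sigma_j=\mathbb E_j\bar z\bar z^\top.$$
Then $\operatorname{tr}R=\mathbb E_jq=\langle Q,\Sigma_j\rangle$ and $\|R\|_F^2=\operatorname{tr}(Q\Sigma_jQ\Sigma_j)\le N^{28}$.

By (R2), $H=M^{-1}\preceq\frac12N^{67}\mathbb I$, so $H$ attains $\Phi(\pi_j)$. Let $c=\theta\kappa/\sqrt{\lambda-1}$. Since $c\|R\|\le1/2$, both matrices $H_\pm=H\mp cQ'$ are feasible in the definition of $\Phi$. Using $\log(1+b)\ge b-b^2$ for $|b|\le1/2$,
$$\ell_{H_\pm}=\ell_H\pm cq+\log\det(\mathbb I\mp cR)\ge\ell_H\pm c(q-\mathbb E_jq)-c^2\|R\|_F^2.$$
Integrate against the nonnegative measure $\pi_j(1\pm\theta g)$ and average over the two signs:
$$\tfrac12\sum_\pm\Phi\big(\pi_j(1\pm\theta g)\big)\ge\Phi(\pi_j)+\theta^2p_j\Big[\kappa\mathrm{Var}_j(g)-\frac{\kappa^2\|R\|_F^2}{\lambda-1}\Big].$$
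Finally, (3) gives $\mathbb E_Q\|R\|_F^2=\mathbb E_Q(\mathbb E_jq)^2$. □

### D.2 Two potentials

*Proof of Lemma 5.5.* At a tilt $t<\tau$, let $p_C=\sum_jp_j$, and let $\mathbb E_C$ be the normalized average over clean points. Define the within-component and between-component variances
$$V_t=\mathbb E_Q\sum_jp_j\mathrm{Var}_j(g),\qquad B_t=\mathbb E_Q\sum_jp_j(\mathbb E_jg-\mathbb E_Cg)^2.$$
Write $\bar V=T^{-1}\mathbb E\sum_{t<\tau}V_t$, and define $\bar B$ in the same way.

Since $p_C\ge|\pi|/2$, we have $\mathbb E_C\bar z\bar z^\top\preceq2\mathbb I$. By (3), $\mathbb E_Q(\mathbb E_Cq)^2\le4$. Together with $\mathbb E_Q(\operatorname{tr}Q)^2=1$, this gives $\mathbb E_Q(\mathbb E_Cg)^2\le9/(\Lambda-1)$. Decomposing the variances yields
$$|\pi|\,\rho_t(S_C)\le V_t+B_t+\frac9{\Lambda-1},\qquad\mathbb E_Q\sum_jp_j\frac{(\mathbb E_jq)^2}{\lambda-1}\le B_t+\frac4{\Lambda-1}.\tag{8}$$

**Step 1: variance between components.** Let $\mathcal H=\sum_jp_j\log(p_C/p_j)$, which lies in $[0,\log K]$. It is nondecreasing in each $p_j$, so trimming and capping cannot increase it.

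Fix $Q$ up to sign and put $c_j=\theta\mathbb E_jg$, so that $|c_j|\le N^{-2}$. Along the path $p_j(b)=p_j(1+bc_j)$, $b\in[-1,1]$, differentiation gives
$$-\mathcal H''(b)=\frac1{2p_C(b)}\sum_{j,l}\frac{p_jp_l(c_j-c_l)^2}{(1+bc_j)(1+bc_l)}\ge\frac{\theta^2}2\sum_jp_j(\mathbb E_jg-\mathbb E_Cg)^2.$$
A tilt moves to $b=\pm1$ with equal probability. It therefore decreases $\mathcal H$ by at least $\theta^2B_t/4$ in expectation. Since $\theta^2T=L$,
$$\bar B\le(4\log K)/L.\tag{9}$$

**Step 2: variance within components.** For each component, regard all mass removed between two consecutive tilts as one *piece*, with the weights it had when removed. Do the same before the first tilt and after the last. The active measures $\pi_j$ are also pieces.

There are at most $K(T+2)\le N^{35}$ pieces. All are admissible, and their total mass is at most 1. By (R3), the sum of $\Phi$ over all pieces always lies in $[0,\Gamma]$.

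By subadditivity, splitting off a piece cannot decrease this sum. At a tilt, Lemma 5.4 applies to each component with $p_j\ge N^{-30}$. For the other components, the expected change is nonnegative by convexity. They contribute at most $KN^{-30}N^{28}\le1/N$ to $V_t$. By (8), the expected increase at tilt $t$ is at least
$$\theta^2\Big[\kappa\Big(V_t-\frac1N\Big)-\kappa^2\Big(B_t+\frac4{\Lambda-1}\Big)\Big].$$
Summing up to the bounded stopping time $\tau$ gives
$$\bar V\le\frac\Gamma{L\kappa}+\frac1N+\kappa\bar B+\frac{4\kappa}{\Lambda-1}.\tag{10}$$

**Combining.** By (8), (9), (10) and (1),
$$\frac1T\,\mathbb E\sum_{t<\tau}|\pi|\,\rho_t(S_C)\le\frac1{50}+\frac1N+\frac{8\kappa\log K}L+\frac{13\kappa}{\Lambda-1}\le\frac1{10}.$$
Since $|\pi|\ge1/2$ at every tilt, the lemma follows. □

### D.3 Learning or accusing

*Proof of Proposition 5.2.* Suppose (b) fails. Then
$$\nu(S_D)<\beta,\qquad\frac1T\,\mathbb E\sum_{t<T}\rho_t(S_D)<\beta.\tag{11}$$

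**Step 1: the corrupted mass stays small.** The process $\pi(S_D)$ is a nonnegative supermartingale. It ever exceeds $20\beta$ with probability at most $0.05$.

**Step 2: little mass is removed.** For capping, let $\varphi(\omega)=\omega\log\omega-\omega+1\ge0$. Consider $\sum_i\nu(i)\varphi(\omega(x_i))$, with each removed point frozen at its last positive weight. This sum starts at zero. The average of $(1\pm b)\log(1\pm b)$ is at most $b^2$, so each tilt raises the sum by at most $\theta^2$ in expectation. A capped point has $\varphi(\omega)\ge\omega(\log N-1)$. The expected capped mass is therefore at most $L/(\log N-1)\le0.01$.

For trimming, suppose $p_j\ge N^{-2}$. By (R1) and (R2), every clean point of component $j$ satisfies
$$\zeta\zeta^\top\preceq N\mathbb I\preceq N^{14}\sum_i\pi_j(i)\zeta_i\zeta_i^\top.$$
Applying $A_j$ shows that this point lies in $\mathcal E(\pi)$. So component $j$ is trimmed only after $p_j$ first falls below $N^{-2}$. From that moment, its active mass plus its subsequently removed mass is a martingale. Its expected trimmed mass is thus at most $N^{-2}$. In the same way, the expected trimmed corrupted mass is at most $\beta$.

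The total expected removed mass is at most $0.01+KN^{-2}+\beta\le0.02$. Hence $|\pi|$ falls below $1/2$ with probability at most $0.04$.

**Step 3: the test succeeds.** Each $\rho_t$ has mass 1. Lemma 5.5 and (11) give
$$\Pr[\tau=T]\le\mathbb E\tau/T\le1/5+\beta.$$
So with probability greater than $1/2$, the loop ends at a test with $\lambda\le\Lambda$, $|\pi|\ge1/2$ and $\pi(S_D)\le20\beta$.

**Step 4: the hypothesis is correlated with the signs.** In that event, rescale the separating function to $F=\langle\bar w,\bar z\rangle$ with $\|\bar w\|=1$. This is possible because it is nonzero on clean points. Then $\mathbb E_\pi F^2=1$ and $\mathbb E_\pi F^4\le2\Lambda$. Hölder's inequality gives $\mathbb E_\pi|F|\ge(2\Lambda)^{-1/2}$.

The corrupted fraction of $\pi$ is at most $40\beta$. By Cauchy–Schwarz,
$$\|\psi\|\ge\mathbb E_\pi[sF]\ge(2\Lambda)^{-1/2}-2\sqrt{40\beta}=(8\Lambda)^{-1/2}.$$
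Therefore
$$\sum_i\nu(i)s_iG(x_i)=N^{-8}|\pi|\,\|\psi\|^2\ge\frac{N^{-8}}{16\Lambda}\ge N^{-9},$$
which is (a). □

## E HARDNESS BEYOND GREEDY

*Proof of Theorem 1.4.* Put $c=\lceil\log_2(2/\gamma)\rceil$ and $\eta_0=\min\{\eta,\gamma\}/(300c)$. Write $\chi_U(\alpha)=\prod_{l\in U}\alpha_l$, and let $U^*$ be the secret of an LPN instance.

**Step 1: a polynomial for the parity.** Let $D=\lceil\sqrt{2d\log(2/\eta_0)}\rceil$. By Hoeffding's inequality, $|\sum_{l\in U^*}\alpha_l|\le D$ except with probability $\eta_0$. This sum determines the parity and takes at most $D+1$ values in that range. Interpolation gives a polynomial $P=\sum_{|U|\le D}\hat P_U\chi_U$ that equals $\chi_{U^*}$ except with probability $\eta_0$.

**Step 2: a chain for the polynomial.** Fix a sequence $U_0=\emptyset,U_1,\dots,U_r$ that visits every set of size at most $D$, and in which $U_t$ and $U_{t-1}$ differ in a single element $l(t)$. It is independent of the secret, and we can take $r=2^{O(\sqrt d\log d)}$.

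Set $J_t(x)=x_{l(t)}$. Set $b_t=\varepsilon'\hat P_{U_t}$ at the first visit to each set of size at most $D$, and $b_t=0$ otherwise. Choose $\varepsilon'>0$ so small that $\sum_t|b_t|<\min_l|x_l|$ except with probability $\eta_0$, for $x\sim\mathcal N(0,\mathbb I)$.

On that event, let $\alpha=\mathrm{sign}(x)$. Violating one equation $y_{t-1}y_t=\alpha_{l(t)}$ loses more score than all the $b_t$ can recover. The best sequence therefore has $y_t=y_0\chi_{U_t}(\alpha)$. Its remaining score is $\varepsilon'y_0P(\alpha)$. Except with probability $2\eta_0$, the label is
$$y_t=\chi_{U^*}(\alpha)\,\chi_{U_t}(\alpha),\qquad0\le t\le r.$$

**Step 3: the distinguisher.** From an LPN pair $(\alpha,b)$, form $x_l=\alpha_l|\xi_l|$ with independent standard Gaussians $\xi_l$. Give $x$ the label $y_t=b\chi_{U_t}(\alpha)$. Concatenate $c$ independent such chains, on disjoint features and with zero coupling between them, to form one example. Its features are standard Gaussian.

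In the parity case, an example disagrees with the classifier of Step 2 with probability at most $3c\eta_0\le\min\{\eta,\gamma\}/100$. By Markov's inequality, the training set is a legal nasty sample with probability at least $0.99$. So with probability at least $0.65$, the learner's hypothesis matches a fresh generated label with probability at least $0.99\gamma$.

In the uniform case, a fresh label is uniform over $2^c$ strings given its features. Every hypothesis then matches it with probability at most $\gamma/2$. We run the learner up to its time bound and test its output on $O(1/\gamma^2)$ fresh examples. This distinguishes the two cases with constant advantage in time $\mathrm{poly}(r,d)$.

**Step 4: paths and matchings.** Label sequences correspond to source–sink paths in the two-state trellis, whose arc scores are affine in $x$.

Given an acyclic digraph, create a left copy of every vertex except the sink and a right copy of every vertex except the source. Keep each arc as an edge, and join the two copies of each internal vertex by an edge of score zero. By acyclicity, perfect matchings correspond bijectively to source–sink paths, with the same scores. □

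## F USEFUL LEMMAS

**Lemma F.1** (Isotropic logconcave vectors). *Let $\xi\in\mathbb R^d$ be isotropic logconcave, and let $C$ be a suitable universal constant.*

1. *Its orthogonal projections are isotropic logconcave, and $\Pr[\|\xi\|\ge t\sqrt d]\le e^{1-t}$ (Lovász & Vempala, 2007).*
2. *If $P$ is affine and $\mathbb EP(\xi)^2=1$, then $\Pr[|P(\xi)|\le t]\le Ct$ (Carbery & Wright, 2001).*
3. *Its density is at most $C^d$ (Klartag & Lehec, 2025).*

**Lemma F.2** (Moment inequalities). *For each latent distribution, every locally Lipschitz $F$ and every $t\ge2$,*
$$\|F-\mathbb EF\|_t\le Ct^{a/2}\,\big\|\,\|\nabla F\|\,\big\|_t.$$

For $a=1$, this follows from the log-Sobolev inequality, with $C=O(\sigma)$ (Aida & Stroock, 1994). For $a=2$, it follows from the Poincaré inequality (see Milman, 2009). The Poincaré constant of an isotropic logconcave distribution is universally bounded by the KLS theorem (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). That theorem is used only for Theorem 1.3. Gaussian mixtures need neither Lemma F.2 nor part 3 of Lemma F.1.

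**Lemma F.3** (Uniform convergence). *For a class of VC dimension $V$, $O((V+\log(1/\delta))/\epsilon^2)$ independent samples estimate all its probabilities within $\epsilon$, with probability at least $1-\delta$ (Shalev-Shwartz & Ben-David, 2014). If sets are described by $p$ real parameters and membership is decided with $t$ arithmetic operations and comparisons, then $V=O(pt)$ (Goldberg & Jerrum, 1995).*
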